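# Counting low-energy states of Lee–Yang Hamiltonians and simulating XY ferromagnets with the Nyström method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral gap does not in general limit the number of excited states just above it. We prove that it does for Hamiltonians with the Lee–Yang property, which include Ising, XY and Heisenberg ferromagnets on arbitrary graphs. If such a Hamiltonian on $n$ qubits has $k$ levels within $\Delta/n$ of the ground energy and no others below $\Delta$, then it has at most $2k\,n^{O((E/\Delta)\log n)}$ levels below $E$. For unique ground states this yields an area law up to a factor $\log^2 n$. We then give a randomized classical algorithm, based on the Nyström method, for the spectrum and the real-time dynamics of Ising and XY ferromagnets below an energy cutoff $E$. It needs no gap assumption. Its cost is polynomial in $n$, the inverse error, the couplings and evolution time in units set by $E$, and $e^{S(E)}$, where $S(E)$ is the thermodynamic entropy. Under the gap condition above, with $k$ polynomial and $E=O(\Delta)$, the last factor is quasi-polynomial.

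## 1 Introduction

Many experiments on quantum magnets explore only a small part of Hilbert space: a few excitations are created above the ground state and followed for a long time. One would like the classical cost of simulating such an experiment to depend on the number of accessible states, and not on the full dimension. There are two obstacles. The accessible subspace is unknown, and there is usually no rigorous bound on its size.

Rudi, Wossnig, Ciliberto, Rocchetto, Pontil and Severini [RWC+20] proposed to find the relevant subspace by sampling columns with the Nyström method. Their algorithm is efficient for sparse Hamiltonians that have small Frobenius norm and are *row-searchable*, meaning that suitable partial sums of row weights can be computed. They asked whether any physically relevant family meets their requirements. A local Hamiltonian does not meet them directly: even after subtracting a multiple of the identity, its Frobenius norm is at least $2^{n/2}$ times its largest non-identity Pauli coefficient.

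Here we apply the method to the Gibbs state and recover real-time evolution from the result. For a standard family of interacting spin systems we address both obstacles.

### 1.1 Results

We consider Hamiltonians on $n\ge2$ qubits of the form

$$
H=-\sum_{u<v}\big(J^z_{uv}Z_uZ_v+J^y_{uv}Y_uY_v+J^x_{uv}X_uX_v\big)-\sum_u\big(h_uX_u+g_uZ_u\big)+\text{const},\tag{1}
$$

where $|J^x_{uv}|,|J^y_{uv}|\le J^z_{uv}$, $g_u\ge0$ and $h_u\in\mathbb R$. The interaction graph is arbitrary. These Hamiltonians have the Lee–Yang property (Definition 1). They include Heisenberg ferromagnets and, after a sublattice rotation, bipartite Heisenberg antiferromagnets.

When all $J^x_{uv}$ vanish we call $H$ an *XY ferromagnet*, which is the usual name up to a relabelling of axes. This subclass contains the ferromagnetic transverse-field Ising model and hard-core bosons with unfrustrated hopping in an arbitrary potential.

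The constant in (1) is chosen so that the levels, with multiplicity, are $0=E_0\le E_1\le\cdots$. Let $N(E)$ be the number of levels not exceeding $E$, and let

$$
S(E)=\min_{\beta\ge0}\ \log\operatorname{Tr}e^{-\beta(H-E)}\qquad(E>0).
$$

This is the largest entropy of a state with mean energy at most $E$, and $N(E)\le e^{S(E)}$.

**Theorem 1 (Informal statement of the counting theorem).** *Let $H$ have the Lee–Yang property. If $H$ has $k$ levels in $[0,\Delta/n]$ and all other levels are at least $\Delta>0$, then*

$$N(E)\le e^{S(E)}\le 2k\,n^{O((E/\Delta)\log n)}.$$

The implied constant is absolute, so the bound does not depend on the graph or the coupling strengths. The hypothesis allows a nearly degenerate ground space, as in a phase with broken discrete symmetry. The formal version, Theorem 3, applies to a gap anywhere in the spectrum.

Some structural assumption is necessary. With $\nu_u=(I-Z_u)/2$, the Hamiltonian $\nu_1+\sum_{u>1}(I-\nu_1)\nu_u$ has a unique ground state, gap $1$, and more than $2^{n-1}$ levels at energy $1$. It differs from the form (1) only in the sign of $g_1$.

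**Theorem 2 (Informal statement of the simulation theorem).** *Let $H$ be an XY ferromagnet whose coefficients have absolute sum $\Lambda$. A randomized classical algorithm computes its levels below $E$ and simulates its evolution for time $t$, restricted to energies below $E$ by a Lipschitz cutoff. It estimates correlation functions and samples measurements in the $X$ basis. For error $\epsilon$, its running time is polynomial in*

$$n,\quad \Lambda/E,\quad Et,\quad 1/\epsilon,\quad e^{S(E)}.$$

*For sampling, the time is also polynomial in the inverse norm of the state that survives the cutoff.*

No gap, trial state or perturbative regime is assumed. The entropy $S(E)$ can be estimated to within an additive constant in polynomial time, so the cost on a given instance is known in advance.

The proof of Theorem 1 connects the ground state to the identity operator by two analytic families of positive operators, which meet at the fully polarized state. We track how much imaginary time each member needs to fall below the gap. The Lee–Yang property lets a bound spread along a family with some loss, and further cooling across the gap repairs the loss.

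For Theorem 2 we show that, after a small perturbation, every entry of the Gibbs state in the $X$ basis is a monomer–dimer partition function with polynomially bounded weights. This makes the Gibbs state row-searchable. Its Nyström approximation is a small matrix model, to which we apply functions such as $x\mapsto x^{it/\beta}$.

### 1.2 Applications and outlook

Section 6 derives the following consequences.

- **Area law.** If a Lee–Yang Hamiltonian has a unique ground state and gap $\Delta$, the entanglement entropy across any cut is $O(1+\|H_\partial\|\log^2n/\Delta)$. Here $H_\partial$ collects the terms crossing the cut.
- **Dynamics in gapped phases.** For an XY ferromagnet as in Theorem 1, with $k$ polynomial and $E=O(\Delta)$, the simulation cost is quasi-polynomial in $n$ and polynomial in the remaining parameters. If instead all $g_u\ge g>0$ and $E=O(g)$, it is polynomial in all parameters.
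- **Excited states without a promise.** The lowest $k$ excitation energies of any XY ferromagnet can be found to error $\epsilon$ in time $e^{O(k^4\log^3n)}\operatorname{poly}(\Lambda/\epsilon)$.

Independent spins have $n^{\Theta(E/\Delta)}$ levels below $E$ when $E/\Delta$ is fixed. We do not know whether the extra $\log n$ in the exponent of Theorem 1 can be removed.

In superfluids and at conformal critical points, one expects $S(E)=O(\log n)$ when $E$ is of the order of the inverse linear size. Theorem 2 would then give polynomial time, but we do not prove this entropy estimate. The algorithm does not cover Heisenberg couplings, and its cost is exponential when the entropy is extensive. We have not optimized its polynomial degree, which is large.

### 1.3 Related work

#### 1.3.1 Lee–Yang Hamiltonians and the density of states

The circle theorem [LY52] was extended to quantum spins by Asano [Asa70] and by Suzuki and Fisher [SF71]. Wong, Bravyi, Gosset and Liu [WBGL26] study its consequences for Hamiltonian complexity. Rayudu and Takahashi [RT26] show that a uniform longitudinal field opens a gap proportional to its strength. Deducing exponential decay from analyticity in the field goes back to Penrose and Lebowitz [PL74], and our Proposition 5 follows their idea. Theorem 1 starts instead from the actual gap and needs no field.

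Hastings [Has07] and Masanes [Mas09] derived entanglement bounds from an *assumed* bound on the density of states. Our area law takes this route, using the thermal area law of [WVHC08]. On general graphs a gap alone does not imply an area law [AHL+14]. Low-energy states of the near-critical planar Ising model are counted in [UG26] by an argument that uses the rotational symmetry of the plane.

For a classical Ising ferromagnet without fields, the levels are the cut weights of a graph. There Karger's theorem bounds the number of cuts within a factor $\alpha$ of the minimum by $n^{O(\alpha)}$ [KS96]. Theorem 1 is a quantum counterpart with a weaker exponent.

#### 1.3.2 Classical simulation and Nyström methods

Sampling algorithms for matrix functions have been improved substantially since [RWC+20], see [BT24]. With generic sampling access, however, a polynomial dependence on the Frobenius norm is unavoidable [CHKO26].

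Bravyi [Bra15] and Bravyi and Gosset [BG17] gave polynomial-time algorithms for the partition functions of Ising and XY ferromagnets. Our matching gadgets are modelled on those of [BG17]. We add monomers in order to reach individual matrix entries.

Diagonalization in a sampled or chosen basis is an established Monte Carlo technique for excited states [JKLM99, BAB15, KWCK25]. The convergence of sampled spectra of integral operators is studied in [KG00], see also [FK26]. Stroeks, Helsen and Terhal [SHT22] give guarantees for extracting a constant number of eigenvalues from imaginary-time signals. Rigorous algorithms for whole low-energy subspaces are known in one dimension [ALVV17].

### 1.4 Organization

Section 2 collects definitions and the results we cite. Section 3 proves the counting theorem. Section 4 constructs sampling access to the Gibbs state. Section 5 presents and analyzes the algorithm, and Section 6 gives the applications.

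## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. Logarithms are natural, and real arithmetic has unit cost. For Hermitian matrices $A,B$ and a Lipschitz function $f:\mathbb R\to\mathbb C$,

$$\|f(A)-f(B)\|_F\le\operatorname{Lip}(f)\,\|A-B\|_F.\tag{2}$$

This follows by taking matrix elements between eigenvectors of $A$ and of $B$.

Let $\mathbb D$ be the open unit disc. In the $Z$ basis, set $D(\zeta)=\operatorname{diag}(1,\zeta)^{\otimes n}$. Thus $D(1)=I$, and $D(0)$ projects onto the polarized state $|\!\uparrow\rangle$.

**Definition 1 (Lee–Yang property).** A Hamiltonian $H$ has the *Lee–Yang property* if

$$\operatorname{Tr}\big[e^{-\beta_1H}D(\zeta_1)\cdots e^{-\beta_mH}D(\zeta_m)\big]\ne0$$

for all $m\geq1$, all $\beta_j\ge0$ and all $\zeta_j\in\mathbb D$.

**Lemma 1 (Asano, Suzuki–Fisher).** *Every Hamiltonian of the form (1) has the Lee–Yang property.*

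*Proof.* Let $H_i$ be a one-qubit term of (1), or the sum of the three couplings of one pair. For $\tau\ge0$, the polynomial $\sum_{x,y}\langle x|e^{-\tau H_i}|y\rangle z^xw^y$ has no zero with all variables in $\mathbb D$ [SF71]. Asano's contraction lemma [Asa70] states that if $a+bz+cw+dzw$ has no zero in $\mathbb D^2$, then $a+d\zeta$ has no zero in $\mathbb D$.

Contracting along every wire shows that the trace of a Trotter product is nonzero when each wire carries a factor $\operatorname{diag}(1,\zeta)$ with its own $\zeta\in\mathbb D$. Let the unneeded variables tend to $1$ and take the Trotter limit. By Hurwitz's theorem, the limit either has no zeros or vanishes identically. At $\zeta_1=\dots=\zeta_m=0$ it equals $\prod_j\langle\uparrow\!|e^{-\beta_jH}|\!\uparrow\rangle>0$. ∎

We use three standard facts from complex analysis. Let $\Sigma=\{s:|\operatorname{Im}s|<\pi/4\}$, which $\tanh$ maps conformally onto $\mathbb D$.

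**(A)** If a polynomial $P$ of degree at most $d\ge 1$ has no zero in $\mathbb D$, then $|\operatorname{Im}\log(P(\zeta)/P(0))|<\pi d/2$ on $\mathbb D$, for the branch vanishing at $0$. Indeed, each factor $1-\zeta/\zeta_j$ has positive real part.

**(B)** A holomorphic map $\Sigma\to\Sigma$ that is real on $\mathbb R$ is $1$-Lipschitz on $\mathbb R$. This is the Schwarz–Pick lemma.

**(C)** Suppose $\psi$ is holomorphic and bounded by $1$ near the disc $|z|\le r$, and $|\psi|\le\varepsilon\le1$ on $[-r,0]$. Then $|\psi(x)|\le\varepsilon^{1-2\sqrt{x/r}}$ for $0\le x\le r$. This is the two-constants theorem: in the slit disc, the circle has harmonic measure $\frac4\pi\arctan\sqrt{x/r}\le2\sqrt{x/r}$ at $x$.

Finally, we use the algorithm of Jerrum and Sinclair [JS89]. Given a graph with edge weights $w_e\in[0,w]$, it estimates $\sum_{\mathcal M}\prod_{e\in\mathcal M}w_e$, summed over all matchings, to relative error $\xi$ with probability $1-\xi$. Its time is polynomial in the size of the graph, $w$ and $1/\xi$.

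## 3 From the Lee–Yang property to few low-energy states

The following is the formal version of Theorem 1.

**Theorem 3 (Counting theorem).** *There is an absolute constant $C$ such that the following holds. Let $H$ be a Hamiltonian on $n\geq2$ qubits with the Lee–Yang property, and suppose that $E_{k-1}<E_k$. Set*

$$\lambda=\log\min\{n,\ E_k/E_{k-1}\},\qquad \beta_*=C\,(\lambda^{-1}+\lambda^{-4})\,\frac{\log^3n}{E_k},$$

*where $E_k/0=\infty$. Then for all $\beta\ge\beta_*$,*

$$\sum_{j\ge k}e^{-\beta E_j}\le\sum_{j<k}e^{-\beta E_j}.$$

*In particular, $e^{S(E)}\le2k\,e^{\beta_*E}$ for every $E>0$.*

Rescale $H$ so that $E_k=1$, and put $\delta=e^{-\lambda}$ and $b=\delta^{1/3}$. The first $k$ levels lie in $[0,\delta]$, and $1/n\le\delta<b<1$.

Fix $\gamma\ge0$. For $\beta\ge0$ and $s\in\Sigma$ define

$$
F(\beta,s)=\operatorname{Tr}\big[e^{-\beta H}D(\tanh s)\,e^{-\gamma H}D(\tanh s)\big],\qquad
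\phi_\beta(s)=\log\frac{F(\beta,s)}{F(\beta+1,s)},
$$

taking the branch that is real at $s=0$. As a function of $\tanh s$, $F$ is a polynomial of degree at most $2n$ with no zero in $\mathbb D$. By (A), $|\operatorname{Im}\phi_\beta|<2\pi n$, so

$$\phi_\beta/(8n)\ \text{ is a holomorphic map from $\Sigma$ to }\Sigma.\tag{3}$$

For real $s$, the operator $D(\tanh s)e^{-\gamma H}D(\tanh s)$ is positive semidefinite and nonzero. Let $w_j(s)\ge0$ be its diagonal entries in an eigenbasis of $H$, and let $p_j\propto w_j(s)e^{-\beta E_j}$ be the resulting probability distribution on levels. Then

$$\phi_\beta(s)=-\log\sum_jp_je^{-E_j}\ \ge0.\tag{4}$$

This is nonincreasing in $\beta$, because $\log F$ is convex in $\beta$. We write

$$o_\beta(s)=\sum_{j\ge k}p_j\Big/\sum_{j<k}p_j$$

for the odds of lying above the gap. We call a real point $s$ *$\beta$-cold* if $\phi_\beta(s)\le b$.

The proof needs three lemmas, all uniform in $\gamma$. Lemma 2 uses the gap to improve the bound at a cold point. Lemma 3 spends this improvement to enlarge a cold interval. Lemma 4 alternates the two.

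**Lemma 2 (Cooling).** *Let $t_0=\frac1{1-\delta}\log\frac{e}{b^2(1-b)^2}$. If $s$ is $\beta$-cold, then*

$$o_{\beta+t_0}(s)\le b^2(1-b)\quad\text{and}\quad\phi_{\beta+t_0}(s)\le b^2.$$

*Proof.* By (4), $e^{-b}\le\sum_{j<k}p_j+e^{-1}$. Hence $\sum_{j<k}p_j\ge(1-b)/e$, and $o_\beta(s)\le e/(1-b)$. Increasing $\beta$ by $t_0$ multiplies the odds by at most $e^{-(1-\delta)t_0}$, which gives the first claim. Keeping only the terms $j<k$ in (4),

$$\phi_{\beta+t_0}(s)\le\delta+\log\big(1+o_{\beta+t_0}(s)\big)\le b^3+b^2(1-b)=b^2.\qquad∎$$

**Lemma 3 (Spreading).** *Let $\kappa=\big(\lambda/(72\log n)\big)^2$. If $\phi_\beta\le b^2$ on a closed real interval of length $\ell>0$, then every real point within distance $\kappa\min\{\ell,3/4\}$ of that interval is $\beta$-cold.*

*Proof.* Put

$$\psi=\tanh\frac{\phi_\beta}{8n},\qquad \psi_1=\tanh\frac{b^2}{8n},\qquad\psi_2=\tanh\frac b{8n}.$$

By (3), $|\psi|<1$ on $\Sigma$, and $0\le\psi\le\psi_1$ on the interval. Moreover $\psi_1\ge b^2/(16n)\ge n^{-6}$.

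Let $r=\min\{\ell,3/4\}$. The closed disc of radius $r$ about either endpoint lies in $\Sigma$. By (C), at real points within $\kappa r$ of that endpoint,

$$\psi\le\psi_1^{\,1-2\sqrt\kappa}\le n^{12\sqrt\kappa}\,\psi_1=e^{\lambda/6}\psi_1=b^{-1/2}\psi_1.$$

For $0<x\le1$ we have $\frac{d\log\tanh x}{d\log x}=\frac{2x}{\sinh2x}\ge\frac12$. Therefore $b^{-1/2}\psi_1\le\psi_2$, and $\psi\le\psi_2$ means $\phi_\beta\le b$. ∎

Let $s_0=\operatorname{artanh}\big(1-\frac1{10n^2}\big)$, so that $s_0=O(\log n)$.

**Lemma 4 (Transport).** *There is $\beta_1=O\big((\lambda^{-1}+\lambda^{-4})\log^3n\big)$, independent of $\gamma$, with the following property. If $s$ is $\beta$-cold, then all of $[s-s_0,s+s_0]$ is $(\beta+\beta_1)$-cold.*

*Proof.* By Lemma 2, $\phi_{\beta+t_0}(s)\le b^2$. By (3) and (B), the interval of radius $b(1-b)/(8n)$ about $s$ is then $(\beta+t_0)$-cold.

Now proceed in rounds. In each round, increase $\beta$ by $t_0$, apply Lemma 2 at every point of the current cold interval, and apply Lemma 3. An interval of length $\ell$ grows by $\kappa\min\{\ell,3/4\}$ at both ends.

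Since $b\ge1/n$, the length reaches $3/4$ after $O\big(\kappa^{-1}\log\frac n{1-b}\big)$ rounds. After another $O(\kappa^{-1}\log n)$ rounds the radius exceeds $s_0$. The total increase of $\beta$ is thus

$$O\Big(t_0\,\frac{\log^2n}{\lambda^2}\,\log\frac n{1-b}\Big).$$

If $\lambda\ge1$, then $1-b=\Theta(1)$ and $t_0=O(\lambda)$, which gives $O(\lambda^{-1}\log^3n)$. If $\lambda<1$, then $1-b$ and $1-\delta$ are $\Theta(\lambda)$, and $t_0=O(\lambda^{-1}\log(2/\lambda))$. This gives $O(\lambda^{-3}\log^2(2/\lambda)\log^3n)$, which is $O(\lambda^{-4}\log^3n)$. ∎

*Proof of Theorem 3.* Write $D_0=D(\tanh s_0)$, and note that $(1-\frac1{10n})I\preceq D_0\preceq I$.

*From the ground space to the polarized state.* Let $P$ project onto the ground space. As $\gamma\to\infty$,

$$
e^{-\phi_0(s_0)}\longrightarrow\frac{\operatorname{Tr}(e^{-H}D_0PD_0)}{\operatorname{Tr}(D_0PD_0)}\ge\frac{\operatorname{Tr}\big[(PD_0P)^2\big]}{\operatorname{Tr}P}\ge\Big(1-\frac1{10n}\Big)^2>e^{-b}.
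$$

So $s_0$ is $0$-cold for some finite $\gamma$. By Lemma 4, the point $s=0$ is $\beta_1$-cold for that $\gamma$.

*From the polarized state to the identity.* Since $D(0)$ has rank one,

$$\phi_\beta(0)=\log\frac{\langle\uparrow\!|e^{-\beta H}|\!\uparrow\rangle}{\langle\uparrow\!|e^{-(\beta+1)H}|\!\uparrow\rangle}$$

does not depend on $\gamma$. Hence $s=0$ is also $\beta_1$-cold for $\gamma=0$. Lemmas 4 and 2, now with $\gamma=0$, give $o_{2\beta_1+t_0}(s_0)\le b^2(1-b)\le1/4$.

For $\gamma=0$ the weights $w_j(s_0)$ are diagonal entries of $D_0^2$, so they lie in $[0.9,1]$. Replacing them by $1$ leaves the odds below $1$. This is the claimed inequality at $\beta=2\beta_1+t_0\le3\beta_1$, and it persists for larger $\beta$. It implies $\operatorname{Tr}e^{-\beta_*H}\le2k$, which gives the bound on $S(E)$. ∎

**Corollary 4.** *Let $H$ have the Lee–Yang property.*

*(a) If $E_{k-1}\le\Delta/n$ and $E_k\ge\Delta>0$, then $S(E)\le\log(2k)+O\big((E/\Delta)\log^2n\big)$.*

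*(b) For every $k$ with $E_k>0$ and every $\alpha\ge1$, $S(\alpha E_k)=O(\alpha k^4\log^3n)$.*

*Proof.* Part (a) is Theorem 3 with $\lambda=\log n$.

For (b), let $i$ be the first index with $E_i>E_k/2$. The product of the ratios $E_j/E_{j-1}$ over $i\le j\le k$ is at least $2$, so one of them is at least $2^{1/k}$. Apply Theorem 3 at that index, where $\lambda\ge(\log2)/k$ and $E_j>E_k/2$. ∎

A uniform longitudinal field gives a polynomial bound by a shorter argument.

**Proposition 5.** *Suppose that $H+g\sum_uZ_u$ has the Lee–Yang property for some $g>0$, as it does in (1) when all $g_u\ge g$. Then for $\beta>0$,*

$$\log\operatorname{Tr}e^{-\beta H}\le8n\operatorname{artanh}\big(e^{-2g\beta}\big).$$

*Consequently $E_1\ge2g$ and $e^{S(E)}\le e\,(9n)^{E/(2g)}$.*

*Proof.* Let $H'=H+g\sum_uZ_u$ and $R=\prod_{j=1}^m\big(e^{-\beta H'/m}D(\zeta_j)\big)$. On $\mathbb D^m$ consider the holomorphic function

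$$\phi=\log\frac{(\operatorname{Tr}R)^2}{\operatorname{Tr}(R^2)},\qquad\phi(0)=0.$$

If any $\zeta_j$ vanishes, then $R$ has rank one and the ratio is $1$. The union of the coordinate hyperplanes is connected, so $\phi=0$ there. Applying (A) in the variable $\zeta_1$ gives $|\operatorname{Im}\phi|<2\pi n$. The Schwarz lemma in each variable then yields $|\tanh(\phi/8n)|\le\prod_j|\zeta_j|$.

Set $\zeta_j=e^{-2g\beta/m}$ and let $m\to\infty$. The ratio tends to $(\operatorname{Tr}e^{-\beta H})^2/\operatorname{Tr}e^{-2\beta H}$, which is at least $\operatorname{Tr}e^{-\beta H}$. This proves the inequality. The two consequences follow by letting $\beta\to\infty$ and by choosing $e^{-2g\beta}=1/(9n)$. ∎

## 4 From XY ferromagnets to row-searchable density matrices

In this section and the next, $H$ is an XY ferromagnet and matrices are written in the eigenbasis of the operators $X_u$. Let $\rho_\beta=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$.

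**Lemma 5.** *For $\beta>0$ and $\eta\in(0,1)$ there is a density matrix $\rho$ with positive entries and $\|\rho-\rho_\beta\|_1\le\eta/2$, for which the following tasks take time $\operatorname{poly}(n,\beta\Lambda,1/\eta,1/\xi)$.*

*(a) Estimate any entry of $\rho$, or the sum of $\rho_{xx}$ over strings $x$ with a given prefix, to relative error $\xi$ with probability $1-\xi$.*

*(b) Sample $x$ from the distribution $\rho_{xx}$, up to total variation error $\xi$.*

*Moreover, $\operatorname{Tr}e^{-\beta H}$ can be estimated within a constant factor, with probability $1-\xi$, in time $\operatorname{poly}(n,\beta\Lambda,1/\xi)$.*

*Proof.* Let $H^0$ be (1) without its constant, and let $a_u=|0\rangle\langle1|_u$ in the $X$ basis. Then

$$
-H^0=\sum_{u<v}\Big[(J^z_{uv}+J^y_{uv})(a_u^*a_v+a_ua_v^*)+(J^z_{uv}-J^y_{uv})(a_ua_v+a_u^*a_v^*)\Big]+\sum_u\big[g_u(a_u+a_u^*)+h_uX_u\big].
$$

Every off-diagonal monomial has a nonnegative coefficient and squares to zero. A Trotter step of length $\tau=\beta/(2\ell)$ is therefore, up to a known scalar, a product of $O(n^2)$ gates of the forms

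$$I+c\,a_u^\#a_v^\#,\qquad I+c\,a_u^\#,\qquad\operatorname{diag}(c,1)_u.$$

Here $a^\#$ stands for $a$ or $a^*$, and $0\le c\le2$ once $\tau\Lambda$ is a small constant.

*Gadgets.* Give each matching of a graph the product of its edge weights and of the monomer weights of its unmatched vertices. Unless stated otherwise, edges have weight $1$ and monomers have weight $0$.

Represent a qubit by a path. Each gate acting on the qubit inserts two consecutive vertices, and an edge between gates is matched exactly when the bit is $1$. A vertex matched along the path negates the bit, so the pair of vertices acts as the identity. If the first vertex is covered in some other way, the pair acts as $a^*$. If the second is, it acts as $a$. The three gates are thus obtained, respectively, by:

- joining the appropriate vertices on two paths by an edge of weight $c$;
- giving one vertex monomer weight $c$;
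- giving weight $c$ to the edge inside the pair.

*Adding monomers.* Increase every monomer weight by $\mu>0$. This changes each gate by $O(\mu)$ in norm. For small $\tau\Lambda$ and $n^2\mu$, one step becomes $e^{-\tau H^0}(I+\Xi)$ with $\|\Xi\|=O(\tau^2\Lambda^2+n^2\mu)$.

Let $R$ be the product of $\ell$ steps. Expand it in $\Xi$ and apply Hölder's inequality, with the Schatten $2\ell$-norm on each exponential. This gives

$$\|R-e^{-\beta H^0/2}\|_F\le\big((1+\|\Xi\|)^\ell-1\big)\,\|e^{-\beta H^0/2}\|_F.$$

Take $\ell=\Theta((1+\beta\Lambda)^2/\eta)$ and $\mu=\Theta(\eta/(n^2\ell))$ with suitable constants. Then $\rho=RR^T/\operatorname{Tr}(RR^T)$ is within $\eta/2$ of $\rho_\beta$ in trace norm.

*Estimation.* The graph for $RR^T$ consists of the graph for $R$ and its mirror image. Fixing a boundary bit to $0$ removes a dangling edge, and fixing it to $1$ removes the adjacent vertex. Tracing over a qubit closes its path.

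Every entry of $RR^T$, and every partial sum in (a), is therefore a matching sum in which all monomer weights are at least $\mu$. In particular it is positive. Factoring out the monomer weights leaves an ordinary matching sum with edge weights at most $2/\mu^2$, so [JS89] proves (a). Part (b) follows by drawing $x$ one bit at a time from the estimated partial sums, as in [RWC+20].

Finally, $\operatorname{Tr}(RR^T)$ approximates $\operatorname{Tr}e^{-\beta H^0}$. The same estimate at inverse temperature $n\beta$ determines the ground energy of $H^0$ to within $O(1/\beta)$. Together these give $\operatorname{Tr}e^{-\beta H}$ within a constant factor. ∎

## 5 Algorithm for low-energy dynamics

We first specify what is simulated.

**Definition 2 (Low-energy process).** A *process below $E$* is an operator

$$W=f_r(H)\,O_r\cdots f_1(H)\,O_1\,f_0(H).$$

Each $f_j:[0,\infty)\to\mathbb C$ is efficiently computable, bounded by $1$, $L$-Lipschitz, and zero on $[E,\infty)$. Each $O_j$ has norm at most $1$ and is given as a linear combination of at most $m$ Pauli strings.

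The function $f_0$ selects the initial state, for example a gapped ground state or a low-energy window. The $O_j$ are probes or gates. Evolution for time $t$ is given by $f_j(x)=e^{-itx}\chi(x)$, where the cutoff $\chi$ equals $1$ below $E/2$ and falls linearly to $0$ at $E$. This function has $L\le|t|+2/E$.

The final state is $WW^*/\|W\|_F^2$. Unnormalized expectation values $\operatorname{Tr}(W^*OW)$ and multi-time correlation functions are themselves traces of processes.

**Algorithm 1.**

1. Choose $\beta\in\{1/E,\dots,n/E\}$ that approximately minimizes $\Gamma=\operatorname{Tr}e^{-\beta(H-E)}$. Let $\rho$ be given by Lemma 5.
2. Draw $x_1,\dots,x_M$ independently from the diagonal of $\rho$. These define
$$A_{zi}=\frac{\rho_{zx_i}}{\sqrt{\rho_{x_ix_i}}},\qquad B_{ij}=\frac{\rho_{x_ix_j}}{\sqrt{\rho_{x_ix_i}\rho_{x_jx_j}}},\qquad\widehat\rho=A(I+B)^{-1}A^*.$$
The $2^n\times M$ matrix $A$ is never stored.
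3. Estimate the $M\times M$ matrices $B$, $A^*A$ and $A^*O_jA$. With $U=A(I+B)^{-1/2}/\sqrt{\|\widehat\rho\|}$, compute $G=U^*U$ and $G_j=U^*O_jU$.
4. Put $q_j(x)=f_j(-\beta^{-1}\log x)/x$ for $0<x\le1$ and $q_j(0)=0$. Compute
$$C=q_r(G)\,G_r\cdots q_1(G)\,G_1\,q_0(G).$$
The approximation to $W$ is $\widehat W=UCU^*$.

The following is the formal version of Theorem 2.

**Theorem 6 (Algorithm for simulating XY ferromagnets).** *Let $H$ be an XY ferromagnet, let $W$ be a process below $E>0$, and let $\epsilon\in(0,1/2)$. A randomized classical algorithm performs each of the following tasks in time*

$$\operatorname{poly}\big(n,\ \Lambda/E,\ LE,\ r,\ m,\ 1/\epsilon,\ e^{S(E)}\big).$$

*(a) With probability $1-\epsilon$, output a list $\widehat E_0,\widehat E_1,\dots$ such that $|\widehat E_j-\min\{E_j,E\}|\le\epsilon E$ for all $j$. Entries beyond the end of the list are read as $E$.*

*(b) With probability $1-\epsilon$, estimate $\operatorname{Tr}W$ to within $\epsilon$.*

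*(c) Given $0<w\le\|W\|_F$, and with an additional factor $\operatorname{poly}(1+1/w)$ in time, sample an $X$-basis measurement of $WW^*/\|W\|_F^2$ to total variation error $\epsilon$.*

We need two lemmas. The first is a Frobenius-norm variant of the Nyström bound in [RWC+20]. The second replaces the row-sparsity assumption made there.

**Lemma 6.** *We have $0\preceq\widehat\rho\preceq\rho$ and $\mathbb E\|\rho-\widehat\rho\|_F\le2/\sqrt M$.*

*Proof.* Let $V$ have columns $v_i=\rho^{1/2}|x_i\rangle/\sqrt{\rho_{x_ix_i}}$. These are independent unit vectors with $\mathbb E\,v_iv_i^*=\rho$. Since $A=\rho^{1/2}V$ and $B=V^*V$,

$$\rho-\widehat\rho=\rho^{1/2}Q\rho^{1/2},\qquad Q=(I+VV^*)^{-1},$$

which proves the first claim. Furthermore,

$$\|\rho-\widehat\rho\|_F=\|Q^{1/2}\rho\,Q^{1/2}\|_F\le\Big\|\rho-\frac{VV^*}M\Big\|_F+\frac1M\|Q^{1/2}VV^*Q^{1/2}\|_F.$$

The first term has mean square at most $1/M$, by independence. The matrix in the second term has rank at most $M$ and norm at most $1$, so that term is at most $1/\sqrt M$. ∎

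**Lemma 7.** *The entries of $B$, $A^*A$ and $A^*O_jA$ can be estimated to additive error $\xi$, with probability $1-\xi$, in time $\operatorname{poly}(n,\beta\Lambda,m,1/\eta,1/\xi)$ each.*

*Proof.* Put $\alpha_i(z)=\rho_{zx_i}/\sqrt{\rho_{zz}\rho_{x_ix_i}}$. It lies in $[0,1]$ and can be estimated by Lemma 5(a). This covers $B$.

A Pauli string $O$ has one nonzero entry in each row, at position $(z,z')$ with $z'=z\oplus y$ for a fixed string $y$. Hence

$$(A^*OA)_{ij}=\sum_z\sqrt{\rho_{zz}\rho_{z'z'}}\ \alpha_i(z)\,O_{zz'}\,\alpha_j(z').$$

The summand has modulus at most $\frac12(\rho_{zz}+\rho_{z'z'})$, which is a distribution that we can sample by Lemma 5(b). The sum is therefore the mean of a random variable that is bounded by $1$ and can be evaluated approximately, so averaging estimates it. Finally, $O_j$ has at most $m$ Pauli coefficients, each of modulus at most $\|O_j\|\le1$. ∎

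*Proof of Theorem 6.*

*Choice of $\beta$.* The function $\operatorname{Tr}e^{-\beta(H-E)}$ equals $2^n$ at $\beta=0$ and is at least $e^{\beta E}$. Its minimum therefore lies in $[0,n/E]$. Increasing $\beta$ by at most $1/E$ multiplies it by at most $e$. By Lemma 5, step 1 finds $\beta$ with $\Gamma=O(e^{S(E)})$, together with a constant-factor estimate of $\Gamma$. Note that $\beta\Lambda\le n\Lambda/E$ and $L/\beta\le LE$.

*Approximation error.* We first treat the samples and the small matrices as exact. Let $\eta\le1/(2\Gamma)$ and $M=\lceil64/(\eta\epsilon)^2\rceil$. By Lemmas 5 and 6 and Markov's inequality, $\|\widehat\rho-\rho_\beta\|_F\le\eta$ with probability at least $1-\epsilon/2$. Assume this event.

Since $\|\rho_\beta\|=e^{\beta E}/\Gamma\ge1/\Gamma$, we have $\|\widehat\rho\|\ge\|\rho_\beta\|/2$. Put

$$T=e^{-\beta H}=\rho_\beta/\|\rho_\beta\|,\qquad\widehat T=UU^*=\widehat\rho/\|\widehat\rho\|.$$

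Using $\|\widehat\rho\|_F\le1$, we get

$$\|T-\widehat T\|_F\le\Gamma\eta+2\Gamma^2\eta\le3\Gamma^2\eta.\tag{5}$$

Let $\mu_0\ge\mu_1\ge\cdots$ be the eigenvalues of $G$, padded with zeros, and set $\widehat E_j=-\beta^{-1}\log\max\{\mu_j,e^{-\beta E}\}$. The matrices $G$ and $\widehat T$ have the same nonzero eigenvalues. Weyl's inequality and (5) give

$$|\widehat E_j-\min\{E_j,E\}|\le3\Gamma^3\eta/\beta\le3\Gamma^3\eta E.\tag{6}$$

Next let $\tilde f_j(x)=xq_j(x)$, so that $\tilde f_j(T)=f_j(H)$. This function is bounded by $1$ and vanishes below $e^{-\beta E}\ge1/\Gamma$. It is therefore $\Gamma LE$-Lipschitz. Likewise $|q_j|\le\Gamma$, and $q_j$ is $\Gamma^2(1+LE)$-Lipschitz. We extend these functions by constants outside $[0,1]$.

The singular value decomposition of $U$ gives $\tilde f_j(\widehat T)=Uq_j(G)U^*$. Thus

$$\widehat W=\tilde f_r(\widehat T)\,O_r\cdots\tilde f_1(\widehat T)\,O_1\,\tilde f_0(\widehat T).$$

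All factors are contractions. Telescoping with (2) and (5) gives

$$\|W-\widehat W\|_F\le3(r+1)\Gamma^3LE\,\eta.\tag{7}$$

The matrices $T$ and $\widehat T$ have at most $\Gamma$ and $2\Gamma$ eigenvalues above $e^{-\beta E}$, respectively, as their traces show. So $W-\widehat W$ has rank at most $3\Gamma$, and

$$|\operatorname{Tr}W-\operatorname{Tr}(CG)|\le\sqrt{3\Gamma}\,\|W-\widehat W\|_F.\tag{8}$$

An inverse-polynomial choice of $\eta$ makes the error in (6) at most $\epsilon E/2$ and the error in (8) at most $\epsilon/2$.

*Stability.* Now use the estimates of Lemma 7, symmetrized where the exact matrix is Hermitian. We have $I+B\succeq I$ and $\|A\|^2\le M$. The number $\|\widehat\rho\|\ge1/(2\Gamma)$ is the top eigenvalue of $(I+B)^{-1/2}A^*A(I+B)^{-1/2}$. By (2), each of the $2r+1$ factors of $C$ can therefore be obtained to norm error $\xi$ at cost polynomial in $1/\xi$ and the other parameters.

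These errors do not grow exponentially with $r$. In any product of consecutive exact factors, each interior $q_j(G)$ combines with the neighbouring $U$ and $U^*$ to form a contraction. Every such product thus has norm at most $\Gamma^2$. Expanding in the errors bounds the error in $C$ by

$$\Gamma^2\big((1+\Gamma^2\xi)^{2r+1}-1\big),$$

which is $O((r+1)\Gamma^4\xi)$ for $\xi\le1/((r+1)\Gamma^2)$. The failure probabilities of all estimates, and the total variation errors of the $M$ samples, can be made to sum to at most $\epsilon/2$. This proves (a) and (b).

*Sampling.* Write $\widehat W=AC'A^*$, where $C'=(I+B)^{-1/2}C(I+B)^{-1/2}/\|\widehat\rho\|$ has norm at most $2\Gamma^3$. With $\alpha(z)\in[0,1]^M$ as in Lemma 7,

$$\frac{\langle z|\widehat W\widehat W^*|z\rangle}{\rho_{zz}}=\alpha(z)^TC'A^*A\,C'^*\alpha(z)\le K:=4\Gamma^6M^2.$$

Draw $z$ from the diagonal of $\rho$ and accept it with probability equal to this ratio divided by $K$. An accepted sample has the measurement distribution of $\widehat W$, which is within $2\|W-\widehat W\|_F/w$ of the target in total variation.

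Choose $\eta$ so that (7) is at most $\epsilon w/8$. The acceptance probability is then at least $w^2/(4K)$, so polynomially many trials suffice. Errors of size $\xi$ in the proposal distribution and the acceptance probabilities change the output by $O(\xi K/w^2)$. Taking $\xi$ inverse-polynomial and rescaling $\epsilon$ by a constant proves (c). ∎

## 6 Application to entanglement, dynamics and excited states

The counting theorem shows that a Gibbs state at inverse temperature $O(\log^2n/\Delta)$ is already close to a unique gapped ground state. Bounds for thermal states therefore carry over.

**Corollary 7 (Area law).** *Let $H$ have the Lee–Yang property, a unique ground state and gap $\Delta$. For a set $\mathcal A$ of qubits, write $H=H_{\mathcal A}+H_{\mathcal A^c}+H_\partial$, where the first two terms act on $\mathcal A$ and its complement. The ground-state entanglement entropy of $\mathcal A$ is $O\big(1+\|H_\partial\|\log^2n/\Delta\big)$.*

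*Proof.* Apply Theorem 3 with $k=1$, and take $\beta=\beta_*+2\Delta^{-1}\log n$. The Gibbs state has weight at most $n^{-2}$ outside the ground state. By [WVHC08], its mutual information across the cut is at most $2\beta\|H_\partial\|$. By Fannes' inequality this differs by $O(1)$ from the mutual information of the ground state, which is twice the entanglement entropy. ∎

Combining the two main theorems gives running times that no longer mention the entropy.

**Corollary 8.** *Let $H$ be an XY ferromagnet.*

*(a) If $E_{k-1}\le\Delta/n$ and $E_k\ge\Delta>0$, then Theorem 6 holds with $e^{S(E)}$ replaced by $k\,n^{(E/\Delta)\log n}$.*

*(b) If all $g_u\ge g>0$, then Theorem 6 holds with $e^{S(E)}$ replaced by $n^{E/g}$.*

*(c) With no further assumption, for $1\le k<2^n$ and $0<\epsilon\le\Lambda$, the excitation energies $E_1,\dots,E_k$ can be estimated to within $\epsilon$, with probability $2/3$, in time $e^{O(k^4\log^3n)}\operatorname{poly}(\Lambda/\epsilon)$.*

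*Proof.* Parts (a) and (b) follow from Corollary 4(a) and Proposition 5.

For (c), increase every $g_u$ by $\epsilon/(4n)$. This moves each excitation energy by at most $\epsilon/2$. By Proposition 5, the new Hamiltonian has $E_k\ge\epsilon/(2n)$.

Run Theorem 6(a) on it for $E=2^i\epsilon/n$, $i=0,1,\dots$, with additive error at most $\min\{E/4,\epsilon/2\}$. Stop at the first $E$ for which $\widehat E_k\le E/2$. At that point $E_k<E$, so the estimates of $E_1,\dots,E_k$ are accurate.

The procedure stops no later than the first $E\ge4E_k$. Every value used therefore satisfies $E\le8E_k$, and Corollary 4(b) gives $S(E)=O(k^4\log^3n)$. There are $O(\log(n\Lambda/\epsilon))$ runs, so their total failure probability can be made at most $1/3$ at polynomial cost. ∎
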